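\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\roman*)}
\newcommand{\Sp}{\mathcal S^{d-1}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\sd}{\sqrt d}

\begin{document}
\title{\bf The exact dimension threshold for maximal projection tests of uniformity on the hypersphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Borodavka and Ebner test uniformity on $\Sp$ by means of the largest deviation of the $\beta$th empirical moment of a projection from its null value. For fixed $d$ they showed that their statistic converges in distribution to the maximum of a squared Gaussian process, and they left the case of growing dimension open for $\beta\ge3$. We prove that, for every $\beta\ge3$, their approximation obeys a zero--one law. There is a constant $\tau_\beta$, given by a variational formula, such that the Kolmogorov distance between the two distributions tends to $0$ if $\limsup d^{\beta-1}/n<\tau_\beta$ and to $1$ if $\liminf d^{\beta-1}/n>\tau_\beta$. For the statistics of skewness and kurtosis type, $\tau_3\approx15.9$ and $\tau_4\approx163$. We also find the leading term of the statistic for every rate of growth of the dimension.
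\end{abstract}

\section{Introduction}
Normalized word counts and gene expression profiles are examples of data on the unit hypersphere $\Sp=\{x\in\R^d:|x|=1\}$ whose dimension is not small compared with the sample size. Given independent identically distributed (iid.) random vectors $U_1,\dots,U_n$ in $\Sp$, one first asks whether the hypothesis
\[
H_0:\ U_1\text{ is uniformly distributed on }\Sp
\]
is tenable. For tests built from the scalar products $U_i^\top U_j$, the effect of a large dimension is well understood; see \cite{CPV17} for the Rayleigh test, \cite{CPV22} for the Bingham test and \cite{EGV} for Sobolev tests.

Borodavka and Ebner \cite{BE} introduced a family of a different kind. Let $\psi_d(\beta)$ be the value of $\E(b^\top U_1)^\beta$ under $H_0$, and put
\[
Z_{n,\beta}(b)=\frac1{\sqrt n}\sum_{j=1}^n\big((b^\top U_j)^\beta-\psi_d(\beta)\big),\qquad T_{n,\beta}=\max_{b\in\Sp}Z_{n,\beta}^2(b).
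\]
The statistics $T_{n,1}$ and $T_{n,2}$ are functions of the sample mean and of the scatter matrix, whereas $T_{n,3}$ and $T_{n,4}$ measure skewness and kurtosis. Let $Z_\beta$ be the centred Gaussian process having the null covariance of $Z_{n,\beta}$. By Theorem 2.1 and Corollary 2.6 of \cite{BE}, under $H_0$ and for fixed $d$,
\begin{equation}\label{eq:BE}
T_{n,\beta}\stackrel{\mathcal D}{\longrightarrow}\max_{b\in\Sp}Z_\beta^2(b).
\end{equation}
The last section of \cite{BE} names the high-dimensional behaviour for $\beta\ge3$ as an open question.

Three lines of earlier work bear on this question. First, there are general central limit theorems for maxima. The sharpest that we know are due to Chernozhukov, Chetverikov, Kato and Koike \cite{CCKK}. Their Corollary 2, applied on a fine net of $\Sp$, justifies the approximation \eqref{eq:BE} if $d^{\beta+1}\log^4n=o(n)$. Second, Al-Ghattas, Chen and Sanz-Alonso \cite{ACS} proved that the centred $\beta$th moment tensor of a standard normal sample has norm of order $\sqrt{d/n}+d^{\beta/2}/n$. This reveals a change of regime at $n\asymp d^{\beta-1}$, but it gives neither constants nor distributions. Third, $Z_{n,\beta}$ is, up to scaling, the Hamiltonian of a spherical Hopfield model with $\beta$-spin interactions. In such models a spin glass state competes with states aligned with one pattern; see \cite{BN} for binary spins and \cite{OT} for recent replica calculations.

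We show that the approximation \eqref{eq:BE} remains valid in Kolmogorov distance inside the critical regime $n\asymp d^{\beta-1}$, up to an exact value of $d^{\beta-1}/n$, and that it fails completely beyond this value. In this regime each single summand of $Z_{n,\beta}$ has a supremum of the same order as the whole sum. The positive part of the result is therefore not a consequence of the summands being uniformly small.

Section \ref{sec:null} contains the main results. Section \ref{sec:dir} explains the transition and states the additional results that are needed for $\beta=3$ and $\beta=4$. Open problems are listed in Section \ref{sec:out}. Appendix \ref{app:A} collects known facts, Appendix \ref{app:B} contains technical lemmas, and Appendix \ref{app:C} gives the proofs.

\section{Asymptotic null distribution of $T_{n,\beta}$ in growing dimension}\label{sec:null}
From now on $H_0$ holds and $\beta\ge3$ is a fixed integer. Limits are taken along an arbitrary sequence of pairs $(n,d)$ with $n\to\infty$ and $d\ge2$.

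For jointly normal standard variables $N_1,N_2$ with correlation $t$, let $\xi(t)=\operatorname{Cov}(N_1^\beta,N_2^\beta)$. This is a polynomial of degree $\beta$ with non-negative coefficients and $\xi(0)=0$. Call a function \emph{admissible} if it is continuous, positive, non-increasing and concave. For $0\le q\le1$ define
\begin{equation}\label{eq:E}
\cE(q)=\frac12\inf_\phi\Big\{\xi'(q^2)\phi(q^2)+\int_{q^2}^1\Big(\xi''(u)\phi(u)+\frac1{\phi(u)}\Big)du\Big\},
\end{equation}
where $\phi$ runs through the admissible functions on $[q^2,1]$. Up to scaling, $\cE(q)$ is the limit of the maximum of $Z_\beta$ over the directions having scalar product $q$ with a given unit vector, see Appendix \ref{app:A}. Write $\cE_0=\cE(0)$ and
\begin{equation}\label{eq:tau}
\Phi(\lambda)=\sup_{0\le q\le1}\{\lambda q^\beta+\cE(q)\},\qquad
\tau_\beta=\Big(\inf_{0<q\le1}\frac{\cE_0-\cE(q)}{q^\beta}\Big)^2.
\end{equation}
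Let $\phi$ be the minimizer in \eqref{eq:E} for $q=0$. Since $\xi'(0)\phi(0)+\int_0^{q^2}\xi''\phi\ge\xi'(q^2)\phi(q^2)$, restricting $\phi$ to $[q^2,1]$ gives
\begin{equation}\label{eq:quad}
\cE_0-\cE(q)\ge q^2/(2\phi(0)).
\end{equation}
As $\cE(1)=0$, we have $0<\tau_\beta\le\cE_0^2$. The function $\Phi$ is continuous and non-decreasing on $[0,\infty)$, and $\Phi(\lambda)=\cE_0$ if and only if $\lambda^2\le\tau_\beta$.

\begin{theorem}\label{thm:main}
Let $\Delta_{n,d}=\sup_{t\in\R}\big|\Pb(T_{n,\beta}\le t)-\Pb(\max_{b}Z_\beta^2(b)\le t)\big|$.
\begin{enumerate}
\item If $\limsup d^{\beta-1}/n<\tau_\beta$, then $\Delta_{n,d}\to0$.
\item If $\liminf d^{\beta-1}/n>\tau_\beta$, then $\Delta_{n,d}\to1$.
\end{enumerate}
\end{theorem}

Part i) says that \eqref{eq:BE} holds uniformly over $2\le d\le(\tau n)^{1/(\beta-1)}$ for every $\tau<\tau_\beta$. Part ii) is a consequence of the next result, which imposes no relation between $n$ and $d$.

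\begin{theorem}\label{thm:lln}
Let $d\to\infty$ and $\lambda_n=(d^{\beta-1}/n)^{1/2}$. Then, in probability,
\[
\frac{d^{\beta-1}T_{n,\beta}}{\Phi^2(\lambda_n)}\to1\qquad\text{and}\qquad d^{\beta-1}\max_{b\in\Sp}Z_\beta^2(b)\to\cE_0^2 .
\]
\end{theorem}

The two theorems determine the size of the test that uses the asymptotic critical values of \cite{BE}.

\begin{corollary}
Let $0<\alpha<1$ and let $c_{d,\alpha}$ be the $(1-\alpha)$-quantile of $\max_bZ_\beta^2(b)$. Then $\Pb(T_{n,\beta}>c_{d,\alpha})$ tends to $\alpha$ in case i) of Theorem \ref{thm:main}, and to $1$ in case ii).
\end{corollary}

\begin{remark}
Theorem \ref{thm:CS} gives $\cE(q)^2=\xi'(1)(1-q^2)$ for $q\ge(\beta-2)/(\beta-1)$, and constant functions $\phi$ show that $\cE_0^2\le\xi'(1)$. This simplifies $\tau_\beta$ for the first two powers. The approximate values below are numerical evaluations and are not used in any proof.
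\begin{itemize}
\item Case $\beta=3$: Here $\xi(t)=9t+6t^3$, and the quotient in \eqref{eq:tau} is at most $4$ at $q^2=3/4$. By Theorem \ref{thm:CS} the minimizer $\phi$ is constant up to a point $u$ with $\phi(0)^{-2}=\xi'(u)/u>25$. So by \eqref{eq:quad} the quotient exceeds $5$ for $q\le1/2$, and
\[
\tau_3=\min_{1/2\le q\le1}q^{-6}\big(\cE_0-\sqrt{27(1-q^2)}\big)^2,\qquad\cE_0\approx5.189,\quad\tau_3\approx15.9 .
\]
\item Case $\beta=4$: Here $\xi(t)=72t^2+24t^4$, and $\phi(0)=1/12$ by the proof of Proposition \ref{prop:four}. The quotient is below $13.1$ at $q^2=8/9$ and at least $13.5$ for $q\le2/3$. Hence
\[
\tau_4=\min_{2/3\le q\le1}q^{-8}\big(\cE_0-\sqrt{240(1-q^2)}\big)^2,\qquad\cE_0\approx15.26,\quad\tau_4\approx163 .
\]
\end{itemize}
\end{remark}

\section{Maximizing directions}\label{sec:dir}
Write $\|\cdot\|$ for the supremum norm, and rescale by setting
\[
X_j=\sd\,U_j,\quad f(x)=x^\beta-d^{\beta/2}\psi_d(\beta),\quad H(b)=\frac1{\sqrt n}\sum_{j=1}^nf(b^\top X_j),\quad G=d^{\beta/2}Z_\beta .
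\]
Then $\|H\|^2=d^\beta T_{n,\beta}$. In a direction $b$ with $b^\top U_1=q$, the first observation contributes about $\lambda_nq^\beta\sd$ to $H(b)$, and the others can contribute $\cE(q)\sd$. This explains $\Phi$, which has the same form as the maximum in the spiked tensor model \cite{JLM}.

To isolate the influence of single observations we truncate $f$. Let
\[
\mathcal Ah(x)=(1-1/d)\,x\,h(x)-(1-x^2/d)\,h'(x).
\]
Integration by parts on the sphere of radius $\sd$ gives, for smooth $h$ and $\Xi$ and with $x=b^\top X_1$,
\begin{equation}\label{eq:stein}
\E\big[\mathcal Ah(x)\,\Xi(X_1)\big]=\E\big[h(x)\,(b-xX_1/d)^\top\nabla\Xi(X_1)\big].
\end{equation}
In particular $\mathcal Ah(x)$ is centred. Since $\mathcal Ax^k=(1+(k-1)/d)x^{k+1}-kx^{k-1}$, we have $f=\mathcal Ah$ for a polynomial $h$ of degree and parity $\beta-1$ whose coefficients are bounded in $d$. Fix a smooth even function $\omega$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $1\le K\le\sd$ put
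\[
h_K(x)=h(x)\omega(x/K),\qquad f_K=\mathcal Ah_K,\qquad H_K(b)=\frac1{\sqrt n}\sum_{j=1}^nf_K(b^\top X_j).
\]
The summands are centred, $f_K=f$ on $[-K,K]$, and $H_{\sd}=H$.

\begin{prop}\label{prop:loc}
Let $n\le d^{2\beta}$, $\lambda_n\to\lambda\in[0,\infty)$ and $K=d^{3/10}$.
\begin{enumerate}
\item $\|H\|/\sd\to\Phi(\lambda)$ in probability.
\item If $\lambda^2<\tau_\beta$, then with probability tending to one $\|H\|=\|H_K\|$, and every maximizer $b$ of $|H|$ satisfies $\max_j|b^\top U_j|\le d^{-1/5}$.
\end{enumerate}
\end{prop}

It remains to compare $\|H_K\|$ with $\|G\|$. The error must be small in terms of the concentration function
\[
a_d(\sigma)=\sup_{t\in\R}\Pb(t\le\|G\|\le t+\sigma).
\]
The general bound $a_d(\sigma)\le C\sigma\sd$ tolerates errors of size $o(d^{-1/2})$. Our interpolation argument has an error of order $d/\sqrt n$ at best, which is $d^{(3-\beta)/2}$ in the critical regime. It therefore suffices only for $\beta\ge5$. For $\beta=4$ we improve the bound on $a_d$.

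\begin{prop}\label{prop:four}
If $\beta=4$, then $a_d(R/\sd)\to0$ as $d\to\infty$, for every $R>0$.
\end{prop}

For $\beta=3$ we must also improve the comparison. We do this by following each high local maximum while the observations are exchanged for Gaussian summands. Part ii) of the next result makes this possible. For functions on $\Sp$, the symbols $\nabla$ and $\nabla^2$ denote the Riemannian gradient and Hessian.

\begin{prop}\label{prop:three}
Let $\beta=3$ and $d\to\infty$. There are constants $C,c_1>0$ such that
\begin{enumerate}
\item $a_d(\sigma)\le C\sigma+o(1)$ for every $\sigma>0$;
\item with probability tending to one, $\nabla^2G(b)\preceq-c_1\sd$ for all $b$ with $G(b)\ge(\cE_0-c_1)\sd$.
\end{enumerate}
\end{prop}

Sellke \cite[Corollary 1.4]{Se} proved the analogue of ii) for models without odd terms of degree three or more. That assumption excludes our process, and we use a different argument.

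\section{Conclusion and outlook}\label{sec:out}
For every $\beta\ge3$, the Gaussian calibration of $T_{n,\beta}$ is asymptotically exact when $d^{\beta-1}/n$ stays below and away from $\tau_\beta$. When this ratio stays above and away from $\tau_\beta$, the test rejects a true hypothesis with probability tending to one. Critical values simulated with the actual sample size are not affected.

We do not treat the boundary case $d^{\beta-1}/n\to\tau_\beta$, and we give no rate for $\Delta_{n,d}$. Above the threshold we obtain the leading term of $T_{n,\beta}$ but not its fluctuations. The local power of the tests in the critical regime is a further open problem.

\appendix
\section{Some facts on spherical spin glasses and Gaussian processes}\label{app:A}
In the appendices, $C$ and $c$ denote positive constants that do not depend on $n$ and $d$ and may change from line to line. Let $\zeta$ be a non-linear polynomial with non-negative coefficients and $\zeta(0)=0$. We write $G_\zeta$ for the centred Gaussian polynomial with covariance $\zeta(b^\top b')$.

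\begin{theorem}[{\cite[Theorems 1, 2 and Proposition 1]{CS}}]\label{thm:CS}
As $d\to\infty$, the variable $d^{-1/2}\max_{\Sp}G_\zeta$ converges in probability and in mean to
\[
\frac12\min_\phi\Big\{\zeta'(0)\phi(0)+\int_0^1(\zeta''\phi+1/\phi)\Big\},
\]
the minimum being over admissible $\phi$ on $[0,1]$. With $\phi'$ the right derivative, put
\[
\nu=-\phi',\qquad\gamma(u)=\zeta'(u)-\int_0^u\phi^{-2},\qquad\bar\gamma(u)=\int_u^1\gamma .
\]
Then $\phi$ is the unique minimizer if and only if $\gamma(1)=0$, $\bar\gamma\ge0$, and the measure on $[0,1)$ with distribution function $\nu$ is carried by $\{\bar\gamma=0\}$. If $\zeta''(1)\le\zeta'(1)$, the minimum is $\sqrt{\zeta'(1)}$.
\end{theorem}

In \cite{CS} the linear term is deterministic. By rotational invariance a Gaussian linear term gives the same limit; compare \cite[Proposition 1.1]{Se}. Comparing the minimizer with its multiples shows that the minimum equals $\int_0^11/\phi$. For $\zeta(t)=\xi(q^2+(1-q^2)t)-\xi(q^2)$ the minimum is $\cE(q)$, as one sees by substituting $u=q^2+(1-q^2)t$ and multiplying $\phi$ by $1-q^2$.

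The polar decomposition of a standard normal vector gives $\E G(b)G(b')=\kappa_d\xi(b^\top b')-\varsigma_d$. Here $\kappa_d=\prod_{l=0}^{\beta-1}d/(d+2l)\to1$ and $0\le\varsigma_d\le C/d$, with $\varsigma_d=0$ for odd $\beta$. Thus, for an independent standard normal variable $N$,
\begin{equation}\label{eq:GGxi}
G+\sqrt{\varsigma_d}\,N\stackrel{\mathcal D}{=}\sqrt{\kappa_d}\,G_\xi .
\end{equation}
By Gaussian concentration, $\|G\|/\sd\to\cE_0$ in probability and in mean.

\begin{prop}[{\cite[Proposition 1.2]{Se}}]\label{prop:rad}
Let $\phi$ be the minimizer in Theorem \ref{thm:CS} and let $\eps>0$. For large $d$, with probability at least $1-e^{-cd}$, the radial derivative of $G_\zeta$ at its maximizers on $\Sp$ differs from $(\zeta''(1)\phi(1)+1/\phi(1))\sd$ by at most $\eps\sd$.
\end{prop}

\begin{theorem}[{Guerra's bound, \cite{Gu}, \cite[Theorems 2.9 and 3.4]{Pa}}]\label{thm:Gu}
Let $\zeta$ be even, let $a$ be continuous on $\Sp$, and let $m\ge0$ be a non-decreasing step function on $[0,1]$. Let $\Psi$ be the Cole--Hopf solution on $[0,1]\times\R^d$ of
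\[
\partial_u\Psi+\tfrac12\zeta''(u)\big(\Delta_y\Psi+m(u)|\nabla_y\Psi|^2\big)=0
\]
for a terminal value $\Psi(1,y)\ge\max_{b\in\Sp}(a(b)+y^\top b)$. Then
\[
\E\max_{\Sp}(a+G_\zeta)\le\Psi(0,0)-\frac12\int_0^1u\zeta''(u)m(u)\,du .
\]
\end{theorem}

The cited proof is written for the cube, but the interpolation uses only that $\zeta$ is convex and that all configurations have the same norm. To obtain the form above, run it at inverse temperature $\vt$ with order parameter $m/\vt$ and reference density $e^{\vt a}$ on $\Sp$. Then bound the integral over $\Sp$ at the endpoint of the interpolation by the maximum of the integrand, and let $\vt\to\infty$.

Besides Gaussian and spherical concentration, we use the following facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $W$ is a polynomial of degree at most $\beta$, its $l$th derivatives along unit speed great circles are bounded by $\beta^l\|W\|$. This is Bernstein's inequality for trigonometric polynomials.
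\item A centred continuous Gaussian process $W$ on $\Sp$ with unit variance satisfies $\Pb(|\|W\|-t|\le\sigma)\le4\sigma(\E\|W\|+1)$ \cite[Corollary 2.1]{CCK}. Hence $a_d(\sigma)\le C\sigma\sd$.
\item If the increments of a centred process are sub-Gaussian in the canonical metric of a centred Gaussian process, its expected supremum is at most $C$ times that of the Gaussian process \cite[Corollary 8.6.2]{Ve}.
\item Products of spheres of radius $\sd$ and of standard Gaussian spaces satisfy a logarithmic Sobolev inequality with an absolute constant. Hence $\|M-\E M\|_{L^p}\le C\sqrt p\,\|\nabla M\|_{L^p}$ for Lipschitz functions $M$ on such a product and $p\ge2$ \cite{AS}.
\item Let $M$ be a Lipschitz function and $v$ a Lipschitz vector field on a standard Gaussian space. Then
\[
\E\big[\mathbf 1\{t\le M\le t+\sigma\}\,v^\top\nabla M\big]\le\sigma\big(\E|v|^2+\E|Dv|_{\rm HS}^2\big)^{1/2}.
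\]
This follows by integrating $\min((M-t)_+,\sigma)$ by parts and using the standard $L^2$ bound for the Gaussian divergence.
\end{enumerate}

\section{Technical lemmas and proofs}\label{app:B}
In Lemmas \ref{lem:comp}--\ref{lem:lat} we assume that $d\to\infty$ and that $\lambda_n$ is bounded. The process $G$ is independent of the sample. An event holds \emph{with overwhelming probability} if the probability of its complement decays faster than every power of $d$, uniformly in the parameters involved.

Let $I=\{+,-\}\times\Sp$. We extend a function $W$ on $\Sp$ by $W(\pm,b)=\pm W(b)$, so that $\|W\|=\max_IW$. Kernels are extended likewise in each argument. Let $\varrho$ be the canonical pseudometric of $G$ on $I$, and put $w(A)=\E\max_AG$ for closed $A\subset I$. For a random set $A$, this expectation refers to an independent copy of $G$ only.

Our processes and kernels satisfy $W(-b)=(-1)^\beta W(b)$. When comparing two indices $i,i'\in I$, we may therefore assume that their directions satisfy $t=b^\top b'\ge0$. Since $0\le\xi(t)\le t\xi(1)$, we then have
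\begin{equation}\label{eq:metric}
\varrho^2(i,i')\ge c(1-t)\ \text{ if the signs agree},\qquad\varrho^2(i,i')\ge c\ \text{ otherwise}.
\end{equation}
The functions $h_K$ and $f_K$ vanish outside $[-2K,2K]$. For $|x|\le\sd$ and $l\le3$,
\begin{equation}\label{eq:fK}
|h_K^{(l)}(x)|\le C(1+|x|)^{\beta-1-l},\qquad|f_K^{(l)}(x)|\le C(1+|x|)^{\beta-l}.
\end{equation}
For $J\subset\{1,\dots,n\}$ define
\begin{align*}
\Gamma_j(b,b')&=h_K(b^\top X_j)\,f_K'(b'^\top X_j)\big(b^\top b'-(b^\top X_j)(b'^\top X_j)/d\big),\\
D_J(b,b')&=\frac1n\sum_{j\in J}\big(\Gamma_j(b,b')-\E G(b)G(b')\big).
\end{align*}
Let $D_J^*$ be the maximum of $|D_J(b,b')|+|\partial_v\partial_{v'}D_J(b,b')|$ over $b,b',v,v'\in\Sp$, where $\partial_v$ acts on $b$ and $\partial_{v'}$ on $b'$. We omit the index if $J=\{1,\dots,n\}$.

The first lemma rests on the interpolation with Stein kernels of \cite{NPV}. The point is that its bound does not depend on the smoothing parameter of the maximum.

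\begin{lemma}\label{lem:comp}
Let $K=\sd$ or $\log n\le K\le\sd$, and put $\delta_K=\sqrt{d/n}+K^{2\beta-4}d\,(\log n)^2/n$.
\begin{enumerate}
\item $\E D_J^*\le C\delta_K$ for every $J$.
\item For $0\le s\le1$ let $H_K^s=\sqrt{1-s^2}\,H_K+sG$. For closed $A\subset I$ and $\chi\in C^2(\R)$,
\[
\big|\E\chi(\max_AH_K)-\E\chi(\max_AH_K^s)\big|\le Cs\,\delta_K\big(\sd\,\|\chi'\|+\|\chi''\|\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
i) By \eqref{eq:stein}, $\E\Gamma_1(b,b')=\E f_K(b^\top X_1)f_K(b'^\top X_1)$. This equals $\E G(b)G(b')$ if $K=\sd$. In general, because $X_1$ is sub-Gaussian, the two kernels and their mixed derivatives differ by $O(e^{-cK^2})$. It remains to bound the centred part of $D_J$.

For $\theta=(b,b',v,v')$ let $\eta_\theta$ be $\Gamma_1(b,b')$ or its mixed derivative. Let $\Lambda$ be one plus the sum of the absolute values of the four projections of $X_1$ on $b,b',v,v'$. From \eqref{eq:fK} we get
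\[
|\eta_\theta|\le CK^{2\beta-4}\Lambda^2,\qquad\|\eta_\theta-\eta_{\theta'}\|_{L^4}\le C|\theta-\theta'|,\qquad\|\eta_\theta\|_{L^4}\le C.
\]
The Cauchy--Schwarz inequality then gives Bernstein's condition
\[
\E|\eta_\theta-\eta_{\theta'}|^p\le C|\theta-\theta'|^2\,p!\,(CK^{2\beta-4})^{p-2},\qquad p=2,3,\dots,
\]
and the same bound without the factor $|\theta-\theta'|^2$ for $\eta_\theta$ itself. We chain along $2^{-l}$-nets of $(\Sp)^4$ with at most $e^{Cld}$ points. By Bernstein's maximal inequality, level $l\ge1$ contributes at most $C(2^{-l}\sqrt{ld/n}+K^{2\beta-4}ld/n)$ to the expected supremum. Since $\eta_\theta$ is $d^C$-Lipschitz in $\theta$, we may stop after $C\log n$ levels. Summation gives i).

ii) By continuity we may assume that $A$ is finite. For a smooth function $\Xi$ on $\R^A$ with bounded derivatives, \eqref{eq:stein} and Gaussian integration by parts give
\begin{equation}\label{eq:path}
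\frac{d}{ds}\E\,\Xi(H_K^s)=-s\,\E\sum_{i,i'\in A}D(i,i')\,\partial_i\partial_{i'}\Xi(H_K^s).
\end{equation}
Take $\Xi(W)=\chi(\vt^{-1}\log\sum_{i\in A}e^{\vt W(i)})$. Let $\langle\cdot\rangle$ denote the average over independent $i,i'$ with weights proportional to $e^{\vt H_K^s}$. The sum in \eqref{eq:path} equals
\[
\chi''\,\langle D(i,i')\rangle+\tfrac\vt2\chi'\,\big\langle D(i,i)+D(i',i')-D(i,i')-D(i',i)\big\rangle .
\]
The second difference of $D$ is at most $CD^*\varrho^2(i,i')$ in absolute value. For opposite signs this is immediate from \eqref{eq:metric}. For equal signs, first integrate the mixed derivative along the geodesic from $b$ to $b'$ in both arguments.

Now condition on the sample and integrate by parts in $G$. This gives
\[
\tfrac12s\vt\,\E_G\langle\varrho^2(i,i')\rangle=\E_G\langle G(i)\rangle\le\E\|G\|\le C\sd .
\]
As $D^*$ depends on the sample only, \eqref{eq:path} is at most $C\,\E D^*(\|\chi''\|+\sd\|\chi'\|)$ in absolute value. Integrate over $[0,s]$ and let $\vt\to\infty$.
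\end{proof}

If $n\le d^{2\beta}$ and $K=d^{3/10}$, then
\begin{equation}\label{eq:sizes}
\delta_K\le Cd^{-2(\beta-2)/5}\log^2d,\qquad n^{-1/2}\max_{|x|\le\sd}|f_K(x)|\le B:=Cd^{1/2-\beta/5}.
\end{equation}

\begin{lemma}\label{lem:conc}
Let $n\le d^{2\beta}$ and $K=d^{3/10}$. Let $W$ be the sum of some of the summands of $H_K$ and of $sG$, where $0\le s\le1$. Let $M$ be the maximum of $(W(i)+W(i'))/2$ over a fixed closed subset of $I^2$. Then $\Pb(|M-\E M|>C\sqrt u)\le e^{-u}$ for $2\le u\le d$.
\end{lemma}

\begin{proof}
As a function of the $X_j$ and of the standard normal coefficients of $G$, the variable $M$ satisfies $|\nabla M|^2\le C+V$, where $V=\max_bn^{-1}\sum_jf_K'(b^\top X_j)^2$. We have $f_K'(x)^2\le CK^{2\beta-4}(1+x^2)$ and $n/K^{2\beta-4}\ge cd^{7/5}$. Bernstein's inequality on a $d^{-C}$-net yields
\[
\Pb(V>C)\le\exp(Cd\log d-cd^{7/5}).
\]
Since always $V\le d^C$, it follows that $\|V\|_{L^d}\le C$. Now apply (F4) and Markov's inequality with $p=u$.
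\end{proof}

Part ii) of the next lemma is a quantitative form of the principle that high level sets of a Gaussian process have small width \cite{CDD}.

\begin{lemma}\label{lem:width}
\begin{enumerate}
\item Let $A\subset I$ be closed and let $P$ be a uniformly distributed orthogonal projection of rank $k\ge1$. Then
\[
\E\max_{(\pm,b)\in A}|b^\top X_1|\le C(w(A)+1),\qquad\sd\,\E\max_{(\pm,b)\in A}|Pb|\le C(w(A)+\sqrt k).
\]
\item Let $a$ be a continuous function on $I$, let $0<x\le\sd$, and put $A=\{a+G\ge\max_I(a+G)-x\}$. With overwhelming probability, $w(A)\le C(x^{1/2}d^{1/4}+\log d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) The process $|b^\top X_1|$ has constant mean, and by \eqref{eq:metric} its increments are sub-Gaussian with respect to $\varrho$. So (F3) gives the first bound. Next, $\sd|Pb|\le2\max_X|b^\top X|$, where $X/\sd$ runs through a $\frac12$-net of the unit sphere in the range of $P$. By rotating a fixed net, we can arrange that there are at most $5^k$ such vectors, each distributed as $X_1$. The function $X\mapsto\max_A|b^\top X|$ is $1$-Lipschitz, so spherical concentration gives the second bound.

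ii) Let $G'$ be an independent copy of $G$, let $s=x^{1/2}d^{-1/4}$, and let $i^*$ maximize $a+G+sG'$. Comparing $i^*$ with the points of $A$ gives $\max_AG'\le x/s+G'(i^*)$. Moreover,
\[
(1+s^2)G'=s(G+sG')+(G'-sG).
\]
The process $G'-sG$ is independent of $G+sG'$, and hence of $i^*$. Thus, with overwhelming probability, $\max_AG'\le x/s+Cs\sd+\log d$. On the other hand, given $G$, we have $\max_AG'\ge w(A)-C$ with probability at least $1/2$. The claim follows.
\end{proof}

\begin{lemma}\label{lem:lat}
Let $n\le d^{2\beta}$ and $K=d^{3/10}$. For an orthogonal projection $P$ of rank $1\le k\le3d^{2/5}$ and $0\le r\le1$, put $m(k,r)=\E\max_{|Pb|\ge r}|H_K(b)|$. Let $m_0=\E\|H_K\|$.
\begin{enumerate}
\item $m_0/\sd\to\cE_0$. For fixed $q\in[0,1]$ and any $u\in\Sp$, $d^{-1/2}\,\E\max_{b^\top u=q}H_K(b)\to\cE(q)$.
\item For fixed $\lambda\ge0$, uniformly in $k$ and $r$, $m(k,r)\le\sd\,(\Phi(\lambda)-\lambda r^\beta+o(1))$.
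\item There is $c_0>0$ such that, for large $d$, $m(k,r)\le m_0-c_0\sd\,r^2$ whenever $r^2\ge\frac12kd^{-2/5}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In i) and ii) we may replace $H_K$ by $G_\xi$, by Lemma \ref{lem:comp} with $\chi(x)=x$ and by \eqref{eq:GGxi}. Let $y$ be a vector of norm $q$ in the range of $P$. On $\{b\in\Sp:Pb=y\}$, the process $G_\xi$ has the law of a single normal variable plus an independent process $G_\zeta$ in dimension $d-k$, with $\zeta(t)=\xi(q^2+(1-q^2)t)-\xi(q^2)$. So the expected maxima of $G_\xi$ and of $-G_\xi$ on this set are $\sd(\cE(q)+o(1))$. This proves i).

For ii), fix $\eps>0$. Take an $\eps$-net of the unit ball in the range of $P$ with at most $(C/\eps)^{k+1}$ points, all of whose norms are multiples of $\eps/2$. Every $b$ with $|Pb|\ge r$ is within $C\sqrt\eps$ of some $b'\in\Sp$ such that $Pb'$ is a net point of norm at least $r-\eps$. By (F1) and Gaussian concentration,
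\[
\E\max_{|Pb|\ge r}|G_\xi(b)|\le\sd\Big(\sup_{q\ge(r-\eps)_+}\cE(q)+C\sqrt\eps+o(1)\Big)+C\sqrt{k\log(C/\eps)} .
\]
Use $\cE(q)\le\Phi(\lambda)-\lambda q^\beta$, let $d\to\infty$, and then let $\eps\to0$.

For iii), let $s=\eps r$ with a small constant $\eps$, and let $A=\{i\in I:H_K(i)\ge\|H_K\|-s^2\sd\}$. Then
\[
\|H_K^s\|\ge\sqrt{1-s^2}\,\big(\|H_K\|-s^2\sd\big)+s\max_AG .
\]
Lemma \ref{lem:comp} gives $\E\|H_K^s\|\le m_0+Cs\delta_K\sd$. Hence $\E w(A)\le C(s+\delta_K)\sd$. By rotational invariance we may take $P$ uniformly distributed and independent of the sample. Lemma \ref{lem:width} i) yields
\[
\E\max_A|Pb|\le C\big(\eps r+\delta_K+\sqrt{k/d}\big)\le r/2,
\]
because $\delta_K$ and $\sqrt{k/d}$ are $o(r)$. So with probability at least $1/2$ no direction in $A$ has $|Pb|\ge r$. In that case the non-negative variable $\|H_K\|-\max_{|Pb|\ge r}|H_K(b)|$ is at least $s^2\sd$. This proves iii) with $c_0=\eps^2/2$.
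\end{proof}

\begin{lemma}\label{lem:Gu}
Let $\zeta$ be even, let $Q$ be a symmetric $d\times d$-matrix, and let $\nu\ge0$ be bounded and non-decreasing on $[0,1]$. If $z(u)=z(0)+\int_0^u\zeta''\nu$ with $z(0)>\lambda_{\max}(Q)$, then
\[
\E\max_{b\in\Sp}\Big(\frac{\sd}2b^\top Qb+G_\zeta(b)\Big)\le\frac{\sd}2\int_0^1\Big(z(u)+\frac{\zeta''(u)}d\operatorname{tr}(z(u)-Q)^{-1}\Big)du .
\]
\end{lemma}

\begin{proof}
By approximation we may assume that $\nu$ is a step function. The function
\[
\Psi(u,y)=\frac{\sd}2z(1)+\frac1{2\sd}\Big(y^\top(z(u)-Q)^{-1}y+\int_u^1\zeta''\operatorname{tr}(z-Q)^{-1}\Big)
\]
solves the equation of Theorem \ref{thm:Gu} with $m=\sd\,\nu$. The terminal inequality for $a(b)=\frac{\sd}2b^\top Qb$ follows by completing the square. Finally, $z(1)-\int_0^1uz'(u)\,du=\int_0^1z$.
\end{proof}

\section{Proofs of main results}\label{app:C}

\noindent\textbf{Proof of Proposition \ref{prop:loc}.}
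\begin{proof}
\emph{Step 1: directions with large projections.} With overwhelming probability $|U_i^\top U_j|\le d^{-9/20}$ for all $i\ne j$. Let $P_J$ be the projection on the span of $(U_j)_{j\in J}$. Bounding the norm of the Gram matrix by its row sums, we obtain on this event
\begin{equation}\label{eq:gram}
\sum_{j\in J}(b^\top U_j)^2\le(1+3d^{-1/20})|P_Jb|^2\qquad\text{for all }b\in\Sp,\ |J|\le3d^{2/5}.
\end{equation}
In particular, for large $d$, each set $J(b)=\{j:|b^\top U_j|>d^{-1/5}\}$ has at most $2d^{2/5}$ elements. The summands of $H(b)$ and $H_K(b)$ agree outside $J(b)$.

Fix $J$ with $1\le k=|J|\le2d^{2/5}$, and fix $r\le1$ such that $dr^2$ is an integer. Let $H_{K,J}$ be $H_K$ without the summands in $J$. Given $(U_j)_{j\in J}$, the variable $\max_{|P_Jb|\ge r}|H_{K,J}(b)|$ has mean at most $m(k,r)$, by Jensen's inequality. There are at most $n^k(d+1)$ pairs $(J,r)$ for each $k$. Lemma \ref{lem:conc} with $u=Ck\log d$ shows that, with probability tending to one,
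\[
\max_{|P_Jb|\ge r}|H_{K,J}(b)|\le m(k,r)+C\sqrt{k\log d}\qquad\text{for all such }J\text{ and }r.
\]

Now let $b$ satisfy $J=J(b)\ne\emptyset$, and let $r^2$ be $|P_Jb|^2$ rounded down to a multiple of $1/d$. By \eqref{eq:gram}, $r^2\ge\frac12kd^{-2/5}$ and $r\sim|P_Jb|$. Thus $\sd\,r^2\ge\frac12kd^{1/10}$, so that $\sqrt{k\log d}$, $k/\sqrt n$ and $kB$ are all $o(\sd\,r^2)$. The summands in $J$ contribute at most $kB$ to $|H_K(b)|$. By \eqref{eq:gram} they contribute at most $(1+o(1))\lambda_n\sd\,r^\beta+Ck/\sqrt n$ to $|H(b)|$. Hence, uniformly in such $b$,
\begin{equation}\label{eq:bad}
\max\big(|H(b)|,|H_K(b)|\big)\le m(k,r)+\lambda\sd\,r^\beta+o(\sd\,r^2).
\end{equation}
If $J(b)=\emptyset$, then $|H(b)|\le\|H_K\|$, and $\|H_K\|=m_0+O_{\Pb}(1)$ by Lemma \ref{lem:conc}. Lemma \ref{lem:lat} i) and ii) now give $\|H\|/\sd\le\Phi(\lambda)+o_{\Pb}(1)$.

\emph{Step 2: proof of ii).} Choose $\lambda<\lambda'<\sqrt{\tau_\beta}$ and $r_0\in(0,1)$ with $\lambda r_0\le c_0/2$. For $r\le r_0$, Lemma \ref{lem:lat} iii) bounds \eqref{eq:bad} by
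\[
m_0-c_0\sd\,r^2/4\le m_0-cd^{1/10}.
\]
For $r>r_0$, Lemma \ref{lem:lat} ii) with $\Phi(\lambda')=\cE_0$ bounds it by
\[
\sd\big(\cE_0-(\lambda'-\lambda)r_0^\beta+o(1)\big)\le m_0-c\sd .
\]
Since $\|H_K\|=m_0+O_{\Pb}(1)$, with probability tending to one the maximum of $|H_K|$ is attained only where $J(b)=\emptyset$. There $H=H_K$, and elsewhere $|H|<\|H_K\|$. This proves ii).

\emph{Step 3: the lower bound in i).} Fix $q$ and condition on $U_1$. Let $H'$ and $H_K'$ be the sums over $j\ge2$. Let $\mathcal N$ be a $d^{-C}$-net of $\{b:b^\top U_1=q\}$ with $\log|\mathcal N|\le C'd\log d$. Let $\langle\cdot\rangle$ be the average over $\mathcal N$ with weights proportional to $e^{\vt H_K'}$, where $\vt=d^{3/5}$. Deleting the $j$th summand changes each weight by a factor of at most $e^{2\vt B}$ and makes it independent of $X_j$. Therefore
\[
\E\langle|H'-H_K'|\rangle\le\sqrt n\,e^{2\vt B}\,\E|(f-f_K)(b^\top X_2)|\le C\sqrt n\exp(C\sd-cd^{3/5})\to0 .
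\]
Also $\langle H_K'\rangle\ge\max_{\mathcal N}H_K'-\vt^{-1}\log|\mathcal N|$. Lemmas \ref{lem:conc} and \ref{lem:lat} i) give
\[
\max_{\mathcal N}H'\ge\langle H'\rangle\ge\sd\,(\cE(q)-o_{\Pb}(1)).
\]
On $\mathcal N$ the first summand of $H$ equals $\lambda_n\sd\,q^\beta+o(1)$. As $q$ was arbitrary, i) follows.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:lln}.}
\begin{proof}
The Gaussian statement was noted after \eqref{eq:GGxi}. For the other one, recall that $d^{\beta-1}T_{n,\beta}=\|H\|^2/d$, and argue along subsequences. If $n>d^{2\beta}$, then $\lambda_n\to0$ and $\delta_{\sd}\to0$, so Lemma \ref{lem:comp} ii) shows that $\|H\|/\sd\to\cE_0=\Phi(0)$ in probability. If $n\le d^{2\beta}$ and $\lambda_n$ has a finite limit, apply Proposition \ref{prop:loc}.

Finally let $\lambda_n\to\infty$. Since $\lambda\le\Phi(\lambda)\le\lambda+\cE_0$, we must show that $\|S_n\|\to1$ in probability, where $S_n=\sqrt n\,Z_{n,\beta}$. At a fixed point each summand of $S_n$ has variance $O(d^{-\beta})$. Hence $S_n(U_1)=1+o_{\Pb}(1)$. For the upper bound, fix $\lambda>0$ and extend the sample to size $n'=\lceil d^{\beta-1}/\lambda^2\rceil\ge n$. Evaluating $S_{n'}$ at a maximizer of $|S_n|$ and using Proposition \ref{prop:loc} gives
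\[
\|S_n\|\le\|S_{n'}\|+o_{\Pb}(1)=\Phi(\lambda)/\lambda+o_{\Pb}(1).
\]
Let $\lambda\to\infty$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:four}.}
\begin{proof}
Let $N$ be a $d\times d$-matrix of iid.\ standard normal variables, $A=(N+N^\top)/\sqrt{2d}$ and $\zeta(t)=t^4/6$. Then $G_\xi/12$ has the law of
\[
W(b)=\tfrac12\sd\,b^\top Ab+G_\zeta(b),
\]
where the two terms are independent. Its covariance function is $t^2/2+t^4/6$. Let $M=W(b^*)$ be its maximum. The norm $\|G\|$ equals one of the identically distributed variables $\max G$ and $\max(-G)$. In view of \eqref{eq:GGxi} and $\varsigma_d\le C/d$, it is enough to prove that $\sup_t\Pb(t\le M\le t+R/\sd)\to0$ for every $R$. We shall show that $b^*$ has substantial weight on the top eigenvectors of $A$, and then move the corresponding eigenvalues.

\emph{Step 1: the minimizer for $W$.} Minimizers of the following shape were found for such models in \cite{CL}; we verify the one that we need. The function $\ell(u)=(1+2u^2)^{-1/2}$ is strictly concave on $[0,\frac12]$ and strictly convex on $[\frac12,1]$. For $0\le q\le\frac12$ let $\phi$ be continuous, equal to $\ell$ on $[0,q]$ and linear on $[q,1]$, with $\phi(1)>0$ chosen so that $\gamma(1)=0$. Then $\gamma=0$ on $[0,q]$, and $\gamma'=\ell^{-2}-\phi^{-2}$ has the sign of $\phi-\ell$.

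For $q=0$ we have $\phi(u)=1-2u/5$ and
\[
\bar\gamma(0)=\frac23-\int_0^1\frac{u\,du}{1-2u/5}<\frac23-\Big(\frac12+\frac2{15}+\frac1{25}\Big)<0 .
\]
For $q=\frac12$ the function $\phi-\ell$ is strictly concave on $[q,1]$, vanishes at $q$ and must change sign. It is first positive and then negative, so $\gamma>0$ on $(q,1)$ and $\bar\gamma(q)>0$. By continuity we can fix $q\in(0,\frac12)$ with $\bar\gamma(q)=0$.

For this $q$, the function $\gamma$ vanishes at $q$, at $1$ and at a point in between. By Rolle's theorem $\phi-\ell$ has two zeros in $(q,1)$, in addition to $q$. Its derivative on $[q,1]$ first increases and then decreases, both strictly. Hence its slope at $q$ is negative and its signs are $-,+,-$. It follows that $\phi$ is admissible and that $\gamma$ is first negative and then positive on $(q,1)$. Thus $\bar\gamma\ge0$, with equality on $[0,q]$. By Theorem \ref{thm:CS}, $\phi$ is the minimizer and $M/\sd\to\int_0^11/\phi$ in probability.

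\emph{Step 2: the weight of $b^*$ near the edge.} Put $z=\phi+1/\phi+\nu\gamma$. Since $\gamma=0$ on $[0,q]$ and $\nu$ is constant on $[q,1]$, the function $z$ is continuous and
\[
z'=\zeta''\nu,\qquad2=z(0)\le z(u)\le2+Cu^4\ \text{ on }[0,q],\qquad\int_0^1z=\int_0^1(\phi+1/\phi).
\]
Let $\mu$ be the semicircle law on $[-2,2]$. Its transform $S(y)=\int(y-x)^{-1}\mu(dx)$ satisfies $S(\phi+1/\phi)=\phi$, as $0<\phi\le1$. On $[0,q]$ this gives $\zeta''S(z)=1/\phi-\phi$. The functions $z$ and $\phi+1/\phi$ agree at $q$ and at $1$, so two substitutions give
\[
\int_q^1\zeta''S(z)=\frac1{\nu(q)}\int_{z(q)}^{z(1)}S(y)\,dy=\int_q^1(1/\phi-\phi).
\]
Consequently
\begin{equation}\label{eq:tight}
\frac12\int_0^1\big(z+\zeta''S(z)\big)=\int_0^1\frac1\phi .
\end{equation}

Fix $0<\eps<q^4$; the constants below do not depend on $\eps$. Let $p\ge0$ be smooth and compactly supported, with $p(x)=(2+\eps-x)^{-1}$ on $[-2,2]$. Conditionally on $A$, apply Lemma \ref{lem:Gu} to $Q=A-\eps^2p(A)$ and to $z+\eta$ with $\eta>0$. We use Gaussian concentration, the semicircle law and $\lambda_{\max}(A)\to2$, and then let $\eta\to0$. This gives
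\[
\frac M{\sd}-\frac{\eps^2}2b^{*\top}p(A)b^*\le\frac12\int_0^1\Big(z(u)+\zeta''(u)\int\frac{\mu(dx)}{z(u)-x+\eps^2p(x)}\Big)du+o_{\Pb}(1).
\]
On the set $\{u\le\eps^{1/4},\,x\ge2-\eps\}$ we have $z(u)-x\le C\eps$ and $\eps/2\le\eps^2p(x)\le\eps$. There the term $\eps^2p(x)$ lowers the inner integrand by at least $c/\eps$. This set has measure at least $c\eps^{3/4}\eps^{3/2}$ under $\zeta''(u)\,du\,\mu(dx)$. So the deterministic term on the right is smaller than \eqref{eq:tight} by at least $c\eps^{5/4}$. By Step 1, with probability tending to one,
\begin{equation}\label{eq:edge}
b^{*\top}p(A)b^*\ge c\eps^{-3/4}.
\end{equation}

\emph{Step 3: integration by parts.} Apply (F5) to the field $v=p(A)/\sd$ in the coordinates $N$. Almost surely, $v^\top\nabla M=b^{*\top}p(A)b^*/\sqrt{2d}\ge0$. Let $x_1,\dots,x_d$ be the eigenvalues of $A$. Let $p[x,y]$ be the divided difference of $p$, which equals $p(x)p(y)$ on $[-2,2]^2$. Then
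\[
|v|^2+|Dv|_{\rm HS}^2=\frac1d\sum_ip(x_i)^2+\frac2{d^2}\sum_{i\le j}p[x_i,x_j]^2 .
\]
The mean of this expression tends to $\int p^2d\mu+(\int p^2d\mu)^2\le C/\eps$. Together with \eqref{eq:edge} we obtain
\[
\limsup_{d\to\infty}\sup_t\Pb(t\le M\le t+R/\sd)\le CR\,\eps^{3/4}\eps^{-1/2}.
\]
Let $\eps\to0$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:three}.}
\begin{proof}
By \eqref{eq:GGxi} we may replace $G$ by $W(b)=3g^\top b+G_\zeta(b)$, where $\zeta(t)=6t^3$ and $g$ is an independent standard normal vector. Let $b^*$ be the almost surely unique maximizer of $W$. Let $\phi$ be the minimizer for $\xi(t)=9t+6t^3$.

i) Inserting $\phi$ into the formula for $G_\zeta$ gives $\E\max G_\zeta\le\sd(\cE_0-\frac92\phi(0)+o(1))$. Hence, with overwhelming probability,
\[
3g^\top b^*\ge\max W-\max G_\zeta\ge4\phi(0)\sd .
\]
Apply (F5) to $M=\max W=\|W\|$ and $v=g/\sd$. Here $v^\top\nabla M=3g^\top b^*/\sd$ is bounded in $L^2$, and the right-hand side of (F5) is $\sqrt2\,\sigma$. This proves i).

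ii) \emph{Step 1: the radial derivative.} We claim that $\phi(1)\ne1/6$. If $\phi$ is constant, then $\gamma(1)=0$ gives $\phi=27^{-1/2}$. Otherwise $\bar\gamma(q)=0$ for some $q<1$. Since $\bar\gamma\ge0$ and $\gamma(0)=9$, we have $q>0$ and $\gamma(q)=0$. So $\gamma$ vanishes at $q$, at $1$ and in between, and $\gamma'(u)=36u-\phi(u)^{-2}$ has two zeros in $(q,1)$. The strictly concave function $\phi(u)-(36u)^{-1/2}$ cannot have a third zero at $u=1$, which proves the claim.

Thus $36\phi(1)+1/\phi(1)=12+3c_2$ with $c_2>0$. By Proposition \ref{prop:rad}, the radial derivative $r(b)$ of $W$ satisfies $r(b^*)\ge(12+2c_2)\sd$ with probability at least $1-e^{-cd}$.

\emph{Step 2: the Hessian at $b^*$.} We have $\nabla^2W(b)=Q(b)-r(b)$, where $Q(b)$ is the Euclidean Hessian restricted to $b^\perp$. For fixed $b$, the matrix $Q=Q(b)$ belongs to the Gaussian orthogonal ensemble with off-diagonal variance $36$. So the event $\mathcal O=\{\lambda_{\max}(Q)>(12+c_2)\sd\}$ has probability at most $e^{-cd}$. For $y\perp b$,
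\begin{equation}\label{eq:mono}
W(tb+y)=\tfrac t2\,y^\top Qy+\widetilde W(t,y),
\end{equation}
where $\widetilde W$ is independent of $Q$ and determines $r(b)$ and $\nabla W(b)$.

Call $b$ a \emph{summit} if $W(b)>W(b')$ for all $b'\ne b$ with $b^\top b'\ge0$. The point $b^*$ is a summit. Distinct summits have a negative scalar product, so there are at most $d+1$ of them. By the Kac--Rice formula and rotational invariance, the expected number of summits is $\E\Pi(Q)$, and the expected number of summits at which $\mathcal O$ occurs is $\E[\Pi(Q)\mathbf 1_{\mathcal O}]$. Here $\Pi(Q)$ is a constant multiple of
\[
\E\big[\det(r(b)-Q)\,\mathbf 1\{b\text{ is a summit}\}\,\big|\,\nabla W(b)=0,\ Q\big].
\]
At a summit $r(b)-Q\succeq0$. If $Q$ is decreased in the semidefinite order, then the determinant does not decrease, and by \eqref{eq:mono} the point $b$ remains a summit. As $\Pi$ is orthogonally invariant, it is a non-increasing function of the ordered eigenvalues of $Q$.

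The density of these eigenvalues is proportional to $\prod_{i<j}(x_j-x_i)_+\prod_ie^{-x_i^2/144}$. It is multivariate totally positive of order two, and therefore non-decreasing functions of the eigenvalues are non-negatively correlated \cite{KR}. We conclude that
\[
\E[\Pi(Q)\mathbf 1_{\mathcal O}]\le\E\Pi(Q)\,\Pb(\mathcal O)\le(d+1)e^{-cd}.
\]
Let $\mathcal B$ be the set of functions having a maximizer at which the Hessian has an eigenvalue above $-c_2\sd$. Together with Step 1, we have shown that $\Pb(W\in\mathcal B)\le e^{-c_3d}$ for some $c_3>0$ and large $d$.

\emph{Step 3: all high points.} Fix a small $\delta\in(0,c_3)$. Let $\Omega$ be the event that some $b$ satisfies $W(b)\ge(\cE_0-\delta^2)\sd$ and $\lambda_{\max}(\nabla^2W(b))\ge-\delta^2\sd$. Choose such a $b$ measurably on $\Omega$, and any $b$ otherwise.

Let $W'$ arise from $W$ by replacing $g$ with $\sqrt{1-\delta^2}\,g+\delta g'$, where $g'$ is an independent copy of $g$. Then $W'$ has the law of $W$, and $g'^\top b$ is standard normal. So on $\Omega$, apart from an event of probability $o(1)$,
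\[
W'(b)\ge\max W'-C\delta^2\sd,\qquad\|W\|+|g|+|g'|\le C\sd .
\]
Now shift $g'$ to $g'+\sqrt{\delta d}\,b$. This turns $W'$ into $W''(b')=W'(b')+3\delta^{3/2}\sd\,b^\top b'$. Every maximizer $b'$ of $W''$ satisfies $1-b^\top b'\le C\delta^{1/2}$. By (F1), $\lambda_{\max}(\nabla^2W''(b'))\ge-C\delta^{1/4}\sd$, so that $W''\in\mathcal B$ if $\delta$ is small.

Given $W$, the likelihood ratio of the shift has second moment $e^{\delta d}$. The Cauchy--Schwarz inequality yields
\[
\Pb(\Omega)-o(1)\le\Pb(W''\in\mathcal B)\le\big(e^{\delta d}\,\Pb(W'\in\mathcal B)\big)^{1/2}\to0 .
\]
This proves ii) with $c_1=\delta^2/2$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
\begin{proof}
In case ii) we have $d\to\infty$ and $\liminf\Phi(\lambda_n)>\cE_0$, so the claim follows from Theorem \ref{thm:lln}.

We prove i) along subsequences. For constant $d$ it follows from \eqref{eq:BE}, since the limit law is continuous by (F2). So let $d\to\infty$. Fix a smooth non-decreasing function $\chi_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put $\chi_{t,\sigma}(x)=\chi_0((x-t)/\sigma)$. Then
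\begin{equation}\label{eq:smooth}
\Delta_{n,d}\le a_d(\sigma)+\sup_t\big|\E\chi_{t,\sigma}(\|H\|)-\E\chi_{t,\sigma}(\|G\|)\big|.
\end{equation}
If $n>d^{2\beta}$, then $d\,\delta_{\sd}\to0$. With $\sigma=R/\sd$, Lemma \ref{lem:comp} and (F2) give $\limsup\Delta_{n,d}\le CR$, and we let $R\to0$.

It remains to treat $n\le d^{2\beta}$ and $\lambda_n\to\lambda<\sqrt{\tau_\beta}$. Let $K=d^{3/10}$. By Proposition \ref{prop:loc} ii) we may replace $H$ by $H_K$ in \eqref{eq:smooth}, at the cost of a term $o(1)$.

\medskip\noindent\emph{Case $\beta\ge5$.} By \eqref{eq:sizes} we have $d\,\delta_K\to0$, and the argument just given applies.

\medskip\noindent\emph{Case $\beta=4$.} We add a small Gaussian component, a device also used in \cite{CCKK}, and use it to lower the truncation level. Let $s=d^{-1/4}$ and $K'=d^{6/25}$. Then $s\delta_K=o(1/d)$ and $\delta_{K'}\le C/d$.

We claim that $\|H_K^s\|=\|H_{K'}^s\|$ with overwhelming probability. Replace $f_K$ by $f_{K'}$ in one summand at a time. At step $j$, the process without the $j$th summand has the form $W=a+sG$, where $a$, $G$ and $X_j$ are independent. Both versions of the $j$th summand are bounded by $B=Cd^{-3/10}$. So both maxima are attained in $A=\{i:W(i)\ge\|W\|-2B\}$. Lemma \ref{lem:width} ii) with $x=2B/s$ gives $w(A)\le Cd^{9/40}=o(K')$ with overwhelming probability. By Lemma \ref{lem:width} i) and spherical concentration, $\max_A|b^\top X_j|\le K'$ with overwhelming probability. On this event the two versions agree on $A$, and the maxima coincide. A union bound over $j$ proves the claim.

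Take $\sigma=R/\sd$ with $R\ge1$, and apply Lemma \ref{lem:comp} to the pairs $(H_K,H_K^s)$, $(H_{K'},H_{K'}^s)$ and $(H_{K'},G)$. This bounds the supremum in \eqref{eq:smooth} by $C/R+o(1)$. By Proposition \ref{prop:four}, $\limsup\Delta_{n,d}\le C/R$, and we let $R\to\infty$.

\medskip\noindent\emph{Case $\beta=3$.} We use Lindeberg's method with a smoothed maximum, as in \cite{Ch}, but we smooth over the local maxima only. Put $\eps=n^{-1/2}\le C/d$ and let $\vt\in\{d^{3/5},2d^{3/5}\}$. Let $Y_j(b)=f_K(b^\top X_j)$, let $G_1,\dots,G_n$ be independent copies of $G$, and put
\[
W_j=\eps\sum_{l<j}Y_l+\eps\sum_{l>j}G_l .
\]
All these functions are odd, so their maxima equal their norms.

\emph{Step 1: regularity.} Given constants $C_0$ and $\eta>0$, call a function $W$ \emph{regular} if
\begin{enumerate}[label=(\alph*)]
\item its derivatives of order at most $3$ along unit speed great circles are bounded by $C_0\sd$;
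\item $\max W\ge(\cE_0-\eta)\sd$;
\item $\nabla^2W\preceq-\eta\sd$ on $\{W\ge(\cE_0-4\eta)\sd\}$.
\end{enumerate}
For large $C_0$ and small $\eta$, the process $G$ is regular with probability tending to one, by Proposition \ref{prop:three}. We show that the constants can be chosen so that, in addition, each $W_j$ is regular with overwhelming probability.

As in \cite{Se}, consider for fixed $\theta\ge0$ the functional
\[
\Theta_\theta(W)=\max_{b\perp v}\tfrac12\big(W(b\cos\theta+v\sin\theta)+W(b\cos\theta-v\sin\theta)\big),
\]
where $b,v\in\Sp$. Under (a), the average equals $W(b)+\frac{\theta^2}2v^\top\nabla^2W(b)v+O(\theta^3\sd)$. We treat the points with $G(b)\ge(\cE_0-c_1)\sd$ and the remaining points separately. For small $\theta>0$, Proposition \ref{prop:three} ii) and Gaussian concentration then give $\E\Theta_\theta(G)\le(\cE_0-c_1\theta^2/3)\sd$ for large $d$.

Apply \eqref{eq:path} to the first $j-1$ summands of $W_j$, with $\Xi$ the smoothed maximum with parameter $\vt$ of the above averages over a $d^{-C}$-net of pairs $(b,v)$. The absolute values of the second derivatives of $\Xi$ sum to at most $2\vt$. By Lemma \ref{lem:comp} i),
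\[
\big|\E\Theta_\theta(W_j)-\sqrt{1-1/n}\;\E\Theta_\theta(G)\big|\le C\big(\vt\delta_K+\vt^{-1}d\log d\big)=o(\sd).
\]
For $\theta=0$, Lemma \ref{lem:conc} now gives (b) and $\|W_j\|\le C\sd$ with overwhelming probability.

The function $W_j$ differs from a cubic polynomial by $\eps\sum_{l<j}(f_K-f)(b^\top X_l)$. By \eqref{eq:fK} and \eqref{eq:gram}, the derivatives of order at most $3$ of this difference, at $b$ in direction $v$, are bounded by
\[
C\eps\sum_{l\in J(b)}\big(|b^\top X_l|+|v^\top X_l|\big)^3\le C\eps d^{3/2}\le C\sd .
\]
So (F1) gives (a), with $C_0$ independent of $\theta$ and $\eta$.

Finally fix a small $\theta>0$. By Lemma \ref{lem:conc}, $\Theta_\theta(W_j)\le(\cE_0-c_1\theta^2/4)\sd$ with overwhelming probability. The Taylor expansion above gives $\nabla^2W_j(b)\preceq-c_1\sd/8$ whenever $W_j(b)\ge(\cE_0-c_1\theta^2/8)\sd$. This is (c) with $\eta=c_1\theta^2/32$.

\emph{Step 2: persistence of local maxima.} Let $\mathcal L(W)$ be the set of local maximizers of $W$ of height at least $(\cE_0-2\eta)\sd$, and put
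\[
F_\vt(W)=\vt^{-1}\log\sum_{b\in\mathcal L(W)}e^{\vt W(b)}\in[-\infty,\infty].
\]
Fix a regular $W$, and let $Y$ be $Y_j$ or $G_j$. In the second case we work on the event $\|Y\|\le C\sd$, which has overwhelming probability. In both cases the derivatives of order at most $2$ of $\eps Y$ are $O(K)=o(\sd)$.

Consider a cap of radius $\eta/C_0$ around a point where $W\ge(\cE_0-3\eta)\sd$. On it, both $W$ and $W+\eps Y$ have Hessian at most $-\eta\sd/2$, so each has at most one critical point there. If one of them is critical at the centre, the other has gradient $o(\sd)$ at the centre, and hence has a local maximizer at distance $o(1)$. Thus the local maximizers above this height are $\eta/C_0$-separated, and there are at most $e^{Cd}$ of them.

It also follows that $\mathcal L(W)$ and $\mathcal L(W+\eps Y)$ correspond one to one, except for points of height $(\cE_0-2\eta+o(1))\sd$. By (b), these exceptional points have total relative weight at most $e^{Cd-\vt\eta\sd/2}\le e^{-d}$. Let $W(b)+V_b$ be the maximum of $W+\eps Y$ on the cap around $b\in\mathcal L(W)$. Then
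\begin{equation}\label{eq:F}
F_\vt(W+\eps Y)=F_\vt(W)+\vt^{-1}\log\langle e^{\vt V_b}\rangle+O(e^{-d}),
\end{equation}
where $\langle\cdot\rangle$ averages over $\mathcal L(W)$ with weights proportional to $e^{\vt W(b)}$. On the excluded Gaussian event we put $V_b=0$.

\emph{Step 3: expansion of $V_b$.} Put $\Sigma=(-\nabla^2W(b))^{-1}$, so that $0\prec\Sigma\preceq C/\sd$. In normal coordinates $y$ at $b$, the function $W$ equals $W(b)-\frac12y^\top\Sigma^{-1}y+O(\sd|y|^3)$. By strong concavity, the maximizer of $W+\eps Y$ satisfies $|y|\le C\eps|\nabla Y(b)|/\sd$. We claim that
\begin{equation}\label{eq:V}
V_b=\eps Y(b)+\tfrac12\eps^2\,\nabla Y(b)^\top\Sigma\,\nabla Y(b)+\eps^3O_b+R_b,
\end{equation}
where $O_b$ changes sign with $Y$, and $\|O_b\|_{L^p}\le C_pd$ and $\|R_b\|_{L^p}\le C_p\eps^3\sd$ for every $p$.

If $Y=G_j$, then $|y|\le C\eps$. Replacing $\eps Y$ by its linear approximation and $W$ by its quadratic approximation costs $O(\eps^3\sd)$. This gives \eqref{eq:V} with $O_b=0$.

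If $Y=Y_j$, let $x=b^\top X_j$ and first suppose that $|x|\le K/2$. Then $|y|\le C\eps x^2$, and $t=y^\top X_j$ satisfies $|t|\le\sd|y|=o(1)|x|$. The argument of $f_K$ is $x+t+O(|x||y|^2)$. It lies in $[-K,K]$, where $f_K$ is the third power. Up to $O(\eps^3\sd\,x^6)$, the number $V_b$ is therefore the maximum of
\[
\eps(x^3+3x^2t+3xt^2)-\tfrac12y^\top\Sigma^{-1}y,
\]
whose maximizer also satisfies $|y|\le C\eps x^2$. Extend $\Sigma$ by zero in direction $b$, and put $\rho=X_j^\top\Sigma X_j\le C\sd$. Since $\eps x\rho=o(1)$, this maximum is
\[
\eps x^3+\frac{9\eps^2x^4\rho}{2(1-6\eps x\rho)}=\eps x^3+\frac92\eps^2x^4\rho+27\eps^3x^5\rho^2+O(\eps^3\sd\,x^6).
\]
This is \eqref{eq:V} with $O_b=27x^5\rho^2$. The event $|x|>K/2$ has probability at most $Ce^{-cK^2}$, and on it $|V_b|\le C\eps K^3$. So it does not affect the bound on $R_b$.

The same estimates give $\vt|V_b|\le C\vt\eps Kx^2=o(1)x^2$ for $Y=Y_j$, and $\vt|V_b|\le|Y(b)|+1$ for $Y=G_j$. Hence, for each $p$ and large $d$, we have $\E e^{p\vt|V_b|}\le C_p$ and $\|V_b\|_{L^p}\le C_p\eps$.

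\emph{Step 4: exchanging the summands.} Fix $\sigma>0$ and let $\chi=\chi_{t,\sigma}$, where $t\in\R$ is arbitrary. Put
\[
\Xi(u)=\chi\big(F_\vt(W)+\vt^{-1}\log\langle e^{u\vt V_b}\rangle\big),\qquad0\le u\le1 .
\]
Then $|\Xi^{(4)}(u)|\le C\vt^3\langle V_b^4e^{\vt|V_b|}\rangle\langle e^{\vt|V_b|}\rangle$, which has mean $O(\vt^3\eps^4)$. For $k=1,2,3$, the derivative $\Xi^{(k)}(0)$ is the integral of $V_{b_1}\cdots V_{b_k}$ against a signed measure on $\mathcal L(W)^k$. This measure does not depend on $Y$ and has total variation at most $C\vt^{k-1}$.

The law of $Y$ is symmetric, and the quadratic form in \eqref{eq:V} is $O(\sd)$ in every $L^p$. Thus the odd terms have mean zero, and
\begin{align*}
\E V_{b}&=\tfrac12\eps^2\,\E\nabla Y(b)^\top\Sigma\nabla Y(b)+O(\eps^3\sd),\\
\E V_{b_1}V_{b_2}&=\eps^2\,\E Y(b_1)Y(b_2)+O(\eps^4d),\\
\E V_{b_1}V_{b_2}V_{b_3}&=O(\eps^4\sd).
\end{align*}
The leading terms depend only on the covariance of $Y$ and its mixed derivatives. For $Y_j$ and $G_j$ these agree up to $O(e^{-cK^2})$. By \eqref{eq:F} and Taylor's formula,
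\begin{multline*}
\big|\E\chi(F_\vt(W+\eps Y_j))-\E\chi(F_\vt(W+\eps G_j))\big|\\
\le C\big(\eps^3\sd+\vt\eps^4d+\vt^2\eps^4\sd+\vt^3\eps^4\big)\le C\eps^2d^{-1/5}.
\end{multline*}
We apply this conditionally on $W=W_j$ and sum over the $n=\eps^{-2}$ values of $j$. By Step 1 the non-regular $W_j$ contribute $o(1)$. The sum telescopes, and for each $\sigma>0$ we get
\begin{equation}\label{eq:lind}
\sup_t\big|\E\chi_{t,\sigma}(F_\vt(H_K))-\E\chi_{t,\sigma}(F_\vt(G))\big|\to0 .
\end{equation}

\emph{Step 5: return to the maximum.} Let $N_l$ be the number of points of $\mathcal L(G)$ of height at least $\|G\|-l/\sd$. With probability tending to one, $G$ is regular and $N_d=|\mathcal L(G)|$. The points of $\mathcal L(G)$ are then $c$-separated with respect to $\varrho$, because $\xi$ has a linear term. Sudakov's minoration \cite[Theorem 7.4.1]{Ve} and Lemma \ref{lem:width} ii) give $\log N_l\le C(l+\log^2d)$ for all $1\le l\le d$, with probability tending to one. Since $\vt/\sd\to\infty$,
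\[
0\le F_\vt(G)-\|G\|\le\frac1\vt\log\sum_{l=1}^dN_le^{-\vt(l-1)/\sd}\le\frac{C\log^2d}\vt\to0 .
\]

Now let $\vt=d^{3/5}$. The variables $\|G\|-\E\|G\|$ are tight, so we may assume that they converge in law. By \eqref{eq:lind}, both $F_\vt(H_K)-\E\|G\|$ and $F_{2\vt}(H_K)-\E\|G\|$ converge to the same limit. As $F_\vt\ge F_{2\vt}$, their difference tends to zero in probability. If $\mathcal L(W)$ is finite and non-empty, the inequality $\sum e^{2\vt W(b)}\le e^{\vt\max W}\sum e^{\vt W(b)}$ gives
\[
0\le F_\vt(W)-\max W\le2\big(F_\vt(W)-F_{2\vt}(W)\big).
\]
Hence $F_\vt(H_K)-\|H_K\|\to0$ in probability, and \eqref{eq:lind} remains true with norms in place of $F_\vt$. By \eqref{eq:smooth} and Proposition \ref{prop:three} i), $\limsup\Delta_{n,d}\le C\sigma$. Letting $\sigma\to0$ completes the proof.
\end{proof}
\end{document}
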